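\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Spectra of winner-take-all networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
{\it Schreiber (2008) showed that if the first $\epsilon_n n$ vertices are deleted from a winner-take-all charge-flow graph on $n$ vertices, where $n\epsilon_n\to\infty$ and $n^{1+\delta}\epsilon_n^2\to0$ for some $\delta>0$, then the rescaled spectrum converges almost surely, away from zero, to a limit given by the zeros of the Bessel function $J_1$. We give a short self-contained proof. Each unit of charge contributes a matrix of norm at most $2$, so a crude count shows that the adjacency matrix is close to its mean in operator norm. The mean is explicit and its limit follows from dominated convergence. A refinement of the count weakens the second assumption to $\epsilon_n\log n\to0$. The argument also covers the graph with no vertices deleted, for which it corrects the limit operator stated by Schreiber.}

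\paragraph{Keywords:} charge-flow graphs, winner-take-all dynamics, sums of random matrices, compact operators.

\paragraph{MSC:} 60B20; 60F15; 05C80

\section{Introduction and motivations}

The winner-take-all dynamics arose in Piekniewski \& Schreiber (2008) as an approximation to a spin glass type model of a recurrent neural network. Units of charge move between ranked vertices, always towards a better rank, and their transfers form the edges of a random multigraph. The spectrum of this graph was studied in Schreiber (2008). The main result there identifies the limit spectrum, after removal of the best ranked vertices, in terms of the zeros of $J_1$. It is restated below, with unchanged assumptions and conclusions, as Theorem \ref{main} and Lemma \ref{bessel}.

Schreiber's proof, the only one known to us, uses the method of moments. It first finds the limit of every expected spectral moment, with the help of a Poisson representation of the trajectories. Almost sure convergence is then obtained by an induction on the order of the moment, which involves a modified dynamics, trace functionals modified by projections onto convex sets of matrices, and measure concentration. Trace class theory and Carleman's criterion identify the limit.

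The purpose of this paper is to give a proof which needs none of these steps. A unit of charge travels along a path, and the adjacency matrix of a path has operator norm at most $2$, however long the path is. Hence one rough moment estimate shows that the fluctuations of the whole matrix are negligible in operator norm. What remains is a deterministic matrix with explicit entries. Apart from elementary analysis and probability, we use only the spectral theorem and the min-max principle for compact self-adjoint operators.

The idea of comparing the matrix with its mean is mentioned in the remarks closing Section 3.1 of Schreiber (2008). It is set aside there in the expectation that it would require concentration in the trace norm and a delicate passage from operators to spectra. We shall see that the operator norm suffices. The independence of the units and the differential equation behind Lemma \ref{bessel} also come from that paper, and both are derived again here. The general scheme of norm concentration, approximation by an integral operator and eigenvalue perturbation is well established: see Oliveira (2009) for graphs with independent edges, and Koltchinskii \& Gin\'e (2000) and Rosasco, Belkin \& De Vito (2010) for related work on kernel matrices. Bounding a norm by the trace of an even power is the classical trace method, see e.g.\ F\"uredi \& Koml\'os (1981). The matrix concentration inequalities of Oliveira (2009) and Tropp (2012) could replace our counting arguments, but we do not use them.

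\section{The model and main results}

Fix $\alpha>0$ and put $m:=\lfloor\alpha n\rfloor$. Place $m$ units of charge independently and uniformly on the vertices $1,\ldots,n$, and repeat the following step until no charge is left.
\begin{description}
\item[(WTA)] Draw $i$ and $j$ independently and uniformly from $\{1,\ldots,n\}$. If $i$ holds no charge or $j>i$, nothing happens. Otherwise one unit is transferred from $i$ to $j$. When $j=i$, this unit then leaves the system (it {\it leaks}).
\end{description}
For $j\le i$ let $A_{ij}=A_{ji}$ be the total number of transfers from $i$ to $j$. The matrix $A=A^{n,m}$ is the adjacency matrix of the {\it charge-flow graph}. Our almost sure statements hold for every realisation of these matrices on a common probability space, so no particular coupling of different values of $n$ is needed.

For a symmetric matrix or a compact self-adjoint operator $T$ write
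\[
 \nu(T):=\sum_{\lambda\ne0}\delta_\lambda ,
\]
where the sum runs over the non-zero eigenvalues of $T$, counted with multiplicity. Measures $\zeta_n$ converge to $\zeta$ {\it weakly away from zero} if $\int f\,d\zeta_n\to\int f\,d\zeta$ for each bounded continuous $f:\mathbb R\to\mathbb R$ vanishing near $0$. Atoms at $0$ play no role in this notion, which is why we leave them out of $\nu(T)$. Throughout, $\|\cdot\|$ is the operator norm. Recall that it is bounded by the Hilbert--Schmidt norm, that is by the $l_2$ norm of the entries or the $L_2$ norm of the kernel.

Let $M$ be the operator on $l_2$ with entries
\begin{equation}\label{M}
 M_{ij}:=\frac1{(i\vee j)\,((i\vee j)+1)},\qquad i,j\ge1 .
\end{equation}
It is self-adjoint, and it is compact because $\sum_{i,j}M_{ij}^2\le\sum_k 2k^{-3}<\infty$.

\begin{theorem}\label{full}
Almost surely, $\nu(A^{n,m}/n)$ converges to $\nu(\alpha M)$ weakly away from zero as $n\to\infty$.
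\end{theorem}

Theorem 1 in Schreiber (2008) has $(i\vee j)^{-2}$ in place of (\ref{M}). For the dynamics defined there and above, that version is not correct, as we show at the end of Section \ref{secfull}. The discrepancy disappears for large ranks and does not affect the main result, to which we now turn.

For $\epsilon\in(0,1)$ let $A^{n,m;\epsilon}$ be obtained from $A^{n,m}$ by setting to zero all rows and columns with index at most $\epsilon n$. Let $K$ be the operator on $L_2([1,\infty))$ given by
\[
 [Kf](t):=\int_1^\infty\frac{f(s)}{(s\vee t)^2}\,ds .
\]
It is self-adjoint, and it is compact because $\int_1^\infty\!\int_1^\infty(s\vee t)^{-4}\,ds\,dt=1/3$. In particular, its non-zero spectrum consists of real eigenvalues.

\begin{lemma}\label{bessel}
The eigenvalues of $K$ are exactly the numbers $8/z_k^2$, where $z_1<z_2<\ldots$ are the positive zeros of $J_1$. Each of them is simple.
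\end{lemma}

\begin{theorem}\label{main}
Let $\epsilon_n\in(0,1)$ satisfy
\begin{equation}\label{eps}
 n\epsilon_n\to\infty\qquad\mbox{and}\qquad n^{1+\delta}\epsilon_n^2\to0\ \mbox{ for some }\delta>0 .
\end{equation}
Then, almost surely, $\nu(\epsilon_nA^{n,m;\epsilon_n})$ converges weakly away from zero to
\[
 \nu(\alpha K)=\sum_{k\ge1}\delta_{8\alpha/z_k^2}.
\]
\end{theorem}

The following supplement is not needed for any of the results above.

\begin{proposition}\label{wide}
The conclusion of Theorem \ref{main} holds whenever $n\epsilon_n\to\infty$ and $\epsilon_n\log n\to0$.
\end{proposition}

\section{Proofs}

\subsection{Proof of Theorem \ref{full}}\label{secfull}

Both theorems rest on the same three lemmas. The first describes $A$ and its mean.

\begin{lemma}\label{paths}
The matrix $A$ has the law of $X_1+\ldots+X_m$, where the $X_l$ are i.i.d.\ symmetric matrices with non-negative entries and row sums at most $2$, and
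\begin{equation}\label{mean}
 \E (X_l)_{ij}=\frac{n+1}{n}\,M_{ij},\qquad 1\le i,j\le n .
\end{equation}
\end{lemma}

The second bounds the fluctuations.

\begin{lemma}\label{noise}
For every $\delta>0$ we have $n^{-(1+\delta)/2}\,\|A-\E A\|\to0$ almost surely.
\end{lemma}

The third is a standard consequence of Weyl's perturbation inequality.

\begin{lemma}\label{weyl}
Let $T_n$ and $T$ be compact self-adjoint operators on an infinite-dimensional Hilbert space. If $\|T_n-T\|\to0$, then $\nu(T_n)\to\nu(T)$ weakly away from zero.
\end{lemma}

\paragraph{Proof of Lemma \ref{paths}}
Consider a random trajectory which starts at a uniform vertex, steps from $i$ to a uniform element of $\{1,\ldots,i\}$, and ends with its first step from a vertex to itself. Give the $m$ units independent trajectories of this kind and place them at their starting points. At each time draw a uniform vertex $i$ and, with probability $i/n$, let the lowest numbered unit at $i$, if there is one, make its next step. Given the past, this step is uniform on $\{1,\ldots,i\}$, so we have constructed the dynamics {\bf (WTA)}. Almost surely all trajectories are completed. Thus $A=\sum_lX_l$, where $(X_l)_{ij}$ is the indicator that the $l$-th trajectory has a step between $i$ and $j$. A trajectory enters a vertex from another one at most once, and it moves on or leaks from there at most once. So the row sums of $X_l$ are at most $2$.

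Let $v_i$ be the probability that a trajectory visits $i$. It either starts at $i$ or arrives from some $k>i$, whence $v_i=1/n+\sum_{k>i}v_k/k$. This gives $v_n=1/n$ and $v_{i-1}=v_i+v_i/i$. Therefore $(i+1)v_i$ does not depend on $i$, and
\begin{equation}\label{visit}
 v_i=\frac{n+1}{n(i+1)} .
\end{equation}
For $j\le i$ we have $\E(X_l)_{ij}=v_i/i$, which is (\ref{mean}). $\Box$

\paragraph{Proof of Lemma \ref{noise}}
The norm of a symmetric matrix with non-negative entries is at most its largest row sum. Hence the independent centred matrices $Y_l:=X_l-\E X_l$ satisfy $\|Y_l\|\le4$. For an integer $q\ge1$,
\begin{equation}\label{words}
 \E\|A-\E A\|^{2q}\le\E\tr\big[(A-\E A)^{2q}\big]
 =\sum_{l_1,\ldots,l_{2q}=1}^m\E\tr(Y_{l_1}\cdots Y_{l_{2q}}).
\end{equation}
A term vanishes if some index occurs in it exactly once. Every other sequence $(l_1,\ldots,l_{2q})$ takes at most $q$ values, so there are at most $m^qq^{2q}$ of them. Each contributes at most $n4^{2q}$. Consequently
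\[
 \E\Big(n^{-(1+\delta)/2}\|A-\E A\|\Big)^{2q}\le(4q)^{2q}\alpha^q\,n^{1-q\delta}.
\]
Fix $q\ge3/\delta$. The right-hand side is then summable in $n$, and the claim follows from Markov's inequality and the Borel--Cantelli lemma. $\Box$

\paragraph{Proof of Lemma \ref{weyl}}
Let $\lambda_k(T)$ be the $k$-th largest positive eigenvalue of $T$, counted with multiplicity, or $0$ if there are fewer than $k$. The min-max principle, see e.g.\ Section XIII.1 in Reed \& Simon (1978), states that
\[
 \lambda_k(T)=\inf_{\dim V=k-1}\ \sup_{x\perp V,\ \|x\|=1}\langle Tx,x\rangle .
\]
Hence $|\lambda_k(\pm T_n)-\lambda_k(\pm T)|\le\|T_n-T\|$. Let $f$ be continuous and vanish on $[-\eta,\eta]$, where $\eta>0$. By compactness there is an $N$ with $\lambda_N(\pm T)<\eta$. For large $n$ we also have $\lambda_N(\pm T_n)<\eta$, and then
\[
 \int f\,d\nu(T_n)=\sum_{k<N}\big[f(\lambda_k(T_n))+f(-\lambda_k(-T_n))\big].
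\]
This finite sum converges term by term to $\int f\,d\nu(T)$. $\Box$

\paragraph{Completing the proof of Theorem \ref{full}}
Extend $A$ by zeros to an operator on $l_2$. By (\ref{mean}), $\E A/n$ is $m(n+1)/n^2$ times the upper left $n\times n$ corner of $M$, so it tends to $\alpha M$ in Hilbert--Schmidt norm. Lemma \ref{noise} with $\delta=1$ now gives $\|A/n-\alpha M\|\to0$ almost surely, and Lemma \ref{weyl} applies. $\Box$

\paragraph{Remarks}
Formula (14) in Schreiber (2008) uses the visiting probability $1/i$ in place of (\ref{visit}). That is the value for a unit which never leaks before reaching vertex $1$. It leads to $\E A_{ij}=m(i\vee j)^{-2}$, which for $n\ge2$ and $m\geq 1$ is incompatible with the fact that every unit leaks exactly once, that is with $\tr A=m$.

The limit measures differ as well. Indeed, $\int\lambda^2\,d\nu(M)=\sum_{i,j}M_{ij}^2$, and this sum strictly increases when $M_{ij}$ is replaced by $(i\vee j)^{-2}$. Not recording leaks as loops would not restore the earlier statement: the same proof then gives $M$ with its diagonal deleted, and the sum becomes smaller still.

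\subsection{Proof of Theorem \ref{main}}

Write $\epsilon=\epsilon_n$, $A^\epsilon=A^{n,m;\epsilon}$ and $r=\lfloor\epsilon n\rfloor$. Then $r\to\infty$, $n/r\to\infty$ and $\epsilon n/r\to1$. We have $A^\epsilon=PAP$, where $P$ is the projection onto the coordinates $r+1,\ldots,n$. So Lemma \ref{noise} and (\ref{eps}) give
\begin{equation}\label{small}
 \|\epsilon A^\epsilon-\epsilon\E A^\epsilon\|\le\epsilon\|A-\E A\|\to0\qquad\mbox{almost surely.}
\end{equation}

For $r<i\le n$ let $e_i$ be $\sqrt r$ times the indicator of $((i-1)/r,\,i/r]$. These functions are orthonormal in $L_2([1,\infty))$. We may therefore identify a symmetric matrix $(B_{ij})_{r<i,j\le n}$ with the integral operator with kernel $\sum_{i,j}B_{ij}e_i(s)e_j(t)$, without changing its norm or the measure $\nu(B)$. By (\ref{mean}), the kernel of $\epsilon\E A^\epsilon$ at $s,t>1$ is
\[
 c_n\,\frac{r^2}{h(h+1)}\,1_{\{s\vee t\le n/r\}},\qquad\mbox{where}\quad
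 h:=\lceil r(s\vee t)\rceil,\quad c_n:=\frac{\epsilon m(n+1)}{rn}\to\alpha .
\]
It converges pointwise to $\alpha(s\vee t)^{-2}$ and is bounded by the square-integrable function $(\sup_nc_n)(s\vee t)^{-2}$. By dominated convergence,
\begin{equation}\label{det}
 \epsilon\E A^\epsilon\to\alpha K\qquad\mbox{in Hilbert--Schmidt norm.}
\end{equation}
Together, (\ref{small}) and (\ref{det}) show that $\|\epsilon A^\epsilon-\alpha K\|\to0$ almost surely. Lemma \ref{weyl} gives the convergence to $\nu(\alpha K)$, and Lemma \ref{bessel}, proved below, gives the explicit form of this measure. $\Box$

\paragraph{Weakening condition (\ref{eps}): proof of Proposition \ref{wide}}
The proof of (\ref{det}) used only $n\epsilon\to\infty$ and $\epsilon\to0$. It is therefore enough to show that $\epsilon\|A^\epsilon-\E A^\epsilon\|\to0$ almost surely. We repeat the count in (\ref{words}), now using that a unit rarely visits any given vertex $i>\epsilon n$.

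The entries of $PY_lP$ are bounded in absolute value by those of $Z_l:=P(X_l+\E X_l)P$. Row $i$ of $X_l$ vanishes unless the $l$-th unit visits $i$, which has probability $v_i\le1/i$. With $\one$ denoting the all-ones vector, we thus have, coordinatewise,
\[
 Z_l\one\le4\cdot\one,\qquad(\E Z_l)\one\le\frac4{\epsilon n}\,\one .
\]
If $(l_1,\ldots,l_{2q})$ takes exactly $d$ values, it follows that
\[
 \big|\E\tr(PY_{l_1}P\cdots PY_{l_{2q}}P)\big|\le\E\big[\one^{\top}Z_{l_1}\cdots Z_{l_{2q}}\one\big]\le n\,4^{2q}(\epsilon n)^{-d}.
\]
For the last inequality, remove the factors one at a time from the right. Use the first bound if the index of the factor also occurs further left, and use independence and the second bound otherwise.

As before, only $d\le q$ contributes, and for each such $d$ there are at most $q^{2q}m^d/d!$ sequences. Take $q=\lceil\log n\rceil$, so that $q\epsilon\to0$. For large $n$ we have $\alpha/(q\epsilon)\ge1$, and hence
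\[
 \E\big(\epsilon\|A^\epsilon-\E A^\epsilon\|\big)^{2q}
 \le n(4q\epsilon)^{2q}\sum_{d=1}^q\frac{q^d}{d!}\Big(\frac{\alpha}{q\epsilon}\Big)^d
 \le n(16e\alpha q\epsilon)^q .
\]
For fixed $\eta>0$, Markov's inequality bounds $\mathbb P(\epsilon\|A^\epsilon-\E A^\epsilon\|>\eta)$ by $n(16e\alpha q\epsilon/\eta^2)^q$. For large $n$ this is at most $ne^{-3q}\le n^{-2}$, and the Borel--Cantelli lemma completes the proof. $\Box$

\subsection{Proof of Lemma \ref{bessel}}

For $\phi\in L_2([1,\infty))$ put $\Psi(t):=\int_1^t\phi(s)\,ds$. By the Cauchy--Schwarz inequality, $|\Psi(t)|\le\int_1^t|\phi|=O(\sqrt t)$. Since $(s\vee t)^{-2}=\int_{s\vee t}^\infty2x^{-3}\,dx$, Fubini's theorem gives
\begin{equation}\label{fubini}
 [K\phi](t)=\int_t^\infty2x^{-3}\Psi(x)\,dx .
\end{equation}
If $K\phi=0$, then $\Psi=0$ and so $\phi=0$. Thus $0$ is not an eigenvalue.

Now fix a real $\lambda\ne0$ and define
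\[
 F(z):=\sum_{k\ge0}\frac{(-z)^k}{k!\,(k+1)!},\qquad u(t):=F\Big(\frac2{\lambda t}\Big).
\]
Termwise differentiation gives $zF''+2F'+F=0$, so $u$ solves
\begin{equation}\label{ode}
 \lambda y''(t)=-2t^{-3}y(t).
\end{equation}
Moreover $u(t)\to1$ and $u'(t)=O(t^{-2})$ as $t\to\infty$.

Suppose that $K\phi=\lambda\phi$ with $\phi\ne0$. By (\ref{fubini}), $\Psi'=\phi$ is continuously differentiable and of order $O(t^{-3/2})$, and $\Psi$ also solves (\ref{ode}). The Wronskian $\Psi'u-\Psi u'$ is constant and of order $O(t^{-3/2})$, so it vanishes. Hence $\Psi$ is a non-zero multiple of $u$. This shows that $\lambda$ is simple and, since $\Psi(1)=0$, that $u(1)=0$.

Conversely, suppose that $u(1)=0$. Then $\phi:=u'$ is a non-zero element of $L_2([1,\infty))$ with $\Psi=u$, and (\ref{fubini}) and (\ref{ode}) give $[K\phi](t)=-\lambda\int_t^\infty u''(x)\,dx=\lambda\phi(t)$.

The eigenvalues are therefore exactly the real solutions of $F(2/\lambda)=0$. They are positive because $F(z)\ge1$ for $z\le0$. The defining series of $J_1$ reads $J_1(x)=(x/2)F(x^2/4)$, so they are the numbers $8/z_k^2$. $\Box$

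\paragraph{References}
\begin{description}
\item {\sc F\"uredi, Z., Koml\'os, J.} (1981) The eigenvalues of random symmetric matrices, {\it Combinatorica} {\bf 1}, 233--241.
\item {\sc Koltchinskii, V., Gin\'e, E.} (2000) Random matrix approximation of spectra of integral operators, {\it Bernoulli} {\bf 6}, 113--167.
\item {\sc Oliveira, R.I.} (2009) Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges, arXiv:0911.0600.
\item {\sc Piekniewski, F., Schreiber, T.} (2008) Spontaneous scale-free structure of spike flow graphs in recurrent neural networks, {\it Neural Networks} {\bf 21}, 1530--1536.
\item {\sc Reed, M., Simon, B.} (1978) {\it Methods of Modern Mathematical Physics IV: Analysis of Operators}, Academic Press.
\item {\sc Rosasco, L., Belkin, M., De Vito, E.} (2010) On learning with integral operators, {\it Journal of Machine Learning Research} {\bf 11}, 905--934.
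\item {\sc Schreiber, T.} (2008) Spectra of winner-take-all stochastic neural networks, arXiv:0810.3193.
\item {\sc Tropp, J.A.} (2012) User-friendly tail bounds for sums of random matrices, {\it Foundations of Computational Mathematics} {\bf 12}, 389--434.
\end{description}

\end{document}
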